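\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\ab}{\mathrm{abs}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}

\begin{document}

\title{The Exact $\h_2$ Gap between Structured-Closed-Loop and Structured-Controller Design for Identical Decoupled Subsystems}
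\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed controller can be made local by constraining its state-space realization or by confining its closed-loop responses to $b$-hop neighborhoods. Jensen and Bamieh showed that, under relative feedback, the second approach is infinitely worse for single integrators on a ring whenever a relative circulant performance matrix has rank above $2b+1$. We compute this gap, the ratio of optimal squared $\h_2$ norms with no bound on controller gains, for state feedback of identical, decoupled, stabilizable and detectable LTI subsystems. The formula holds on every connected undirected graph and for every relative performance matrix, and it gives a necessary and sufficient condition for an infinite gap. We then show that a finite gap can still be very large. For single integrators on a $d$-dimensional torus of side $n>2b+1$, the worst gap over spatially-invariant relative performance matrices of rank at most $r$, with $r$ even, is $(n/b)^{r+d/2}$ up to a factor $e^{O(r+d)}$ if $r\le 2b$, and is infinite otherwise. The gap remains unbounded without relative feedback: for single integrators its worst case lies between the square roots of the independence number and the fractional clique cover number of the $b$-hop graph, and these coincide on trees. Both worst-case laws are proved in a form that covers general subsystem dynamics.
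\end{abstract}

\section{Introduction}

Optimal control problems with a prescribed communication structure are convex in the classical parameterizations only under special conditions, such as funnel causality~\cite{BV} or quadratic invariance~\cite{RL}. In other cases one usually solves a convex substitute for the problem of interest. Whether the substitute is useful depends on how much performance it gives up, and that loss is seldom known.

The problem of interest here is to find a controller whose state-space matrices have the sparsity of a graph. Such network realizations, and convex descriptions of them under various hypotheses, are studied in~\cite{VE,Rantzer,NVE}. A widely used substitute is localized System Level Synthesis (SLS)~\cite{SLS}, which requires the response to each disturbance to stay within $b$ hops of the site where it enters. The resulting $\h_2$ problem separates by disturbance site~\cite{LLQR}. It can be solved by Riccati equations~\cite{YWA} or, for decoupled subsystems, by model matching~\cite{JB2}.

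Two kinds of results describe the cost of this substitution. The first says that it is small in favorable cases. For locally coupled dynamics and costs that are uniformly stabilizable and detectable, on graphs of subexponential growth, Shin et al.~\cite{Shin} showed that truncating the optimal gain costs exponentially little in the truncation radius. Zhou and Matias~\cite{ZM} recently obtained such a bound for exactly localized SLS under an additional local deadbeat condition. These results use absolute measurements, and their uniform detectability assumption excludes consensus objectives.

The second kind concerns \emph{relative feedback}, in which only differences between subsystem states are measured. This constraint is common in formation and consensus problems~\cite{BJMP} and has convex descriptions~\cite{JB,MBJ}. Jensen and Bamieh~\cite[Thm.~VI.2]{JB} considered single integrators on a ring with a relative circulant performance matrix $C$. They proved that localized closed-loop design has infinite cost if $\rank C>2b+1$, although nearest-neighbor controllers have finite cost. They also treated the deviation-from-average metric on tori, for spatially-invariant controllers~\cite[Prop.~VI.3]{JB}.

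To our knowledge this is the strongest result on the gap under relative feedback. It is a sufficient condition for an infinite gap, and it leaves the optimal values undetermined. In particular, it does not say how large a finite gap can be, what happens for other graphs and dynamics, or whether a large gap requires relative feedback. We address these questions for identical decoupled subsystems.

\subsection*{Contributions \& Paper Structure}

Section~\ref{sec:setup} states the design problems and our standing assumptions, and Section~\ref{sec:reduction} reduces the problems to a single subsystem. In Section~\ref{sec:gap} we give \emph{an exact formula for the gap on any connected graph, and a necessary and sufficient condition for it to be infinite} (Thm.~\ref{thm:main}). In Section~\ref{sec:torus} we \emph{determine how fast the worst finite gap grows on rings and tori} for spatially-invariant metrics (Thm.~\ref{thm:torus}). For single integrators, every two units of rank multiply the gap by a factor of order $(n/b)^2$, until it becomes infinite beyond rank $2b$. In Section~\ref{sec:abs} we remove the relative feedback constraint and \emph{bound the worst gap by a packing number and a covering number of the graph} (Thm.~\ref{thm:abs}). Section~\ref{sec:discussion} discusses the limits of these results. Technical proofs are in the Appendix.

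\section{Problem Set-up \& Motivation}\label{sec:setup}

Let $\cA$ be a connected undirected graph on $N\ge2$ nodes, let $b\ge1$ be an integer, and let $\cN_j=\{i:\dist(i,j)\le b\}$. Each node carries a copy of the same subsystem:
\begin{equation}\label{eq:plant}
\dot x_i=Ax_i+B_1w_i+B_2u_i,\qquad
z=\begin{bmatrix}(C\otimes H)x\\ \gamma u\end{bmatrix}.
\end{equation}
Here $\gamma>0$, and the \emph{performance matrix} $C$ is a nonzero real matrix with $N$ columns. Put
\[
R(s)=(sI-A)^{-1},\qquad g(s)=HR(s)B_1 .
\]
We assume throughout that $(A,B_2)$ is stabilizable, $(H,A)$ is detectable and $g\ne0$. A transfer matrix is \emph{unstable} if it has a pole in the closed right half plane.

A controller $u=Kx$ is a proper real rational matrix. Its closed loops are
\[
\Phi_x=\big(sI-I\otimes A-(I\otimes B_2)K\big)^{-1},\qquad \Phi_u=K\Phi_x .
\]
Its cost $J(K)$ is the squared $\h_2$ norm from $w$ to $z$, which is infinite if that map is unstable. As in~\cite{JB}, modes that are hidden from this map need not be stable. Constant matrices carry the Frobenius norm and inner product, and $0\cdot\infty=0$.

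\subsection{Locality \& Relative Feedback}

Our terminology follows~\cite{JB}. Let $\one\in\R^N$ be the vector of ones and let $E=\one\otimes I$. The controller $K$ is \emph{relative} if $KE=0$, and $C$ is \emph{relative} if $C\one=0$.

\begin{defn}
A realization $(A_K,B_K,C_K,D_K)$, with its states distributed among the nodes, is a \emph{network realization} if $C_K,D_K$ are block diagonal and the $(i,j)$ blocks of $A_K,B_K$ vanish for $\dist(i,j)>1$. It is \emph{admissible} if it is stabilizable and detectable, and \emph{relative} if $B_KE=0$ and $D_KE=0$.
\end{defn}

\begin{defn}
A transfer matrix is \emph{TF-structured} if its $(i,j)$ block vanishes for $\dist(i,j)>b$. A controller is \emph{closed-loop TF-structured} (\emph{CLTF-structured}) if $\Phi_x$ and $\Phi_u$ are TF-structured.
\end{defn}

Let $J^{\rel}_{\net}$ be the infimum of $J(K)$ over controllers that have an admissible relative network realization. Let $J^{\rel}_{\cl}$ be the infimum over relative CLTF-structured controllers. Dropping the word ``relative'' defines $J^{\ab}_{\net}$ and $J^{\ab}_{\cl}$. The \emph{performance gaps} are
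\begin{equation}
\Gamma^{\rel}(C)=\frac{J^{\rel}_{\cl}}{J^{\rel}_{\net}},\qquad
\Gamma^{\ab}(C)=\frac{J^{\ab}_{\cl}}{J^{\ab}_{\net}},
\end{equation}
where the first is considered only for relative $C$. Larger classes of structured realizations, with $b$-hop sparsity, also appear in~\cite{JB}. Proposition~\ref{prop:net} will show that all of them give the same denominators.

\subsection{Motivating Example: Long Waves on a Ring}

The \emph{single integrator} is the case $A=0$, $B_1=B_2=H=1$. Place $N>2b+1$ of these on a ring. For the deviation-from-average metric $C^{\rm ave}=I-\one\one^T/N$, the gap is infinite once $N-1>2b+1$~\cite{JB}. A natural response is to ask for less and penalize only the longest wave, so that $C$ is the orthogonal projection onto the span of $\cos(2\pi i/N)$ and $\sin(2\pi i/N)$.

This matrix has rank two, and the theorem of~\cite{JB} does not apply. We will see that localized closed-loop design is now feasible. However, its cost exceeds that of a nearest-neighbor controller by a factor of order $(N/b)^{5/2}$.

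\section{Reduction to a Single Subsystem}\label{sec:reduction}

In this section we express the cost of closed-loop design through one scalar function of the subsystem dynamics.

\subsection{The Cost of One Subsystem}

For a strictly proper real rational $U$, put
\[
J_x(U)=\|HR(I+B_2U)B_1\|_{\h_2}^2,\quad
J_u(U)=\gamma^2\|UB_1\|_{\h_2}^2 .
\]
We use the standard LQR theorem~\cite{AM}. For $\lambda>0$, the equation
\[
A^TP+PA-\gamma^{-2}PB_2B_2^TP+\lambda H^TH=0
\]
has a solution $P_\lambda\succeq0$ such that $A+B_2F_\lambda$ is Hurwitz, where $F_\lambda=-\gamma^{-2}B_2^TP_\lambda$. From an initial state $x_0$, the minimum of $\int_0^\infty(\lambda|Hx|^2+\gamma^2|u|^2)\,dt$ over all inputs is $x_0^TP_\lambda x_0$, and $u=F_\lambda x$ attains it. Applying this to the columns of $B_1$ gives
\begin{equation}\label{eq:phi}
\varphi(\lambda):=\min_U\big(\lambda J_x(U)+J_u(U)\big)=\tr(B_1^TP_\lambda B_1),
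\end{equation}
with minimizer $U_\lambda=F_\lambda(sI-A-B_2F_\lambda)^{-1}$. For $\lambda,t>0$ define
\begin{equation}\label{eq:h}
\psi(\lambda)=\frac{\varphi(\lambda)}{\lambda},\qquad
h(t)=\sup_{\lambda>0}\frac{t\,\varphi(\lambda/t)}{\varphi(\lambda)}
=\sup_{\lambda>0}\frac{\psi(\lambda/t)}{\psi(\lambda)},
\end{equation}
and set $\varphi(0)=0$ and $\psi(0)=\|g\|_{\h_2}^2\in(0,\infty]$. We apply $\varphi$ to positive semidefinite matrices through their eigenvalues. For the single integrator,
\[
\varphi(\lambda)=\gamma\sqrt\lambda,\qquad h(t)=\sqrt t .
\]

\begin{lem}\label{lem:phi}
\begin{enumerate}[label=(\alph*)]
\item The function $\varphi$ is nondecreasing, concave and subadditive on $[0,\infty)$, and positive on $(0,\infty)$. The function $h$ is nondecreasing, and $1\le h(t)\le t$ for $t\ge1$.
\item For the $p$th order integrator $y^{(p)}=u+w$ with $Hx=y$, we have $h(t)=t^{1-1/(2p)}$.
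\item If $g$ has a pole in the open right half plane, then $h(t)=t$ for $t\ge1$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:phi}.\end{IEEEproof}

\subsection{Closed-Loop Design over a Subspace}

The closed loops satisfy
\begin{equation}\label{eq:affine}
\Phi_x=I\otimes R+(I\otimes RB_2)\Phi_u .
\end{equation}
Conversely, take any strictly proper $\Phi_u$ and define $\Phi_x$ by \eqref{eq:affine}. Then $s\Phi_x\to I$ as $s\to\infty$, so $K=\Phi_u\Phi_x^{-1}$ is proper and has these closed loops~\cite{SLS}. By \eqref{eq:affine}, $K$ is CLTF-structured exactly when $\Phi_u$ is TF-structured.

As in~\cite[Thm.~V.3]{JB}, $K$ is relative exactly when $\Phi_uE=0$. Indeed, $KE=0$ gives $\Phi_xE=ER$ by the definition of $\Phi_x$, and $\Phi_uE=0$ gives the same identity by \eqref{eq:affine}. In either case $\Phi_uE=KER$, and $R$ is invertible.

For a subspace $\cV\subseteq\R^{N\times N}$, let $J[\cV]$ be the infimal cost over all
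\[
\Phi_u=\textstyle\sum_kY_k\otimes U_k,\qquad Y_k\in\cV,\quad U_k\text{ strictly proper}.
\]
The two constraints above act separately on each position within the blocks of $\Phi_u$. Hence
\begin{equation}\label{eq:JS}
J^{\ab}_{\cl}=J[\cS],\qquad J^{\rel}_{\cl}=J[\cS_0],
\end{equation}
where
\begin{align*}
\cS&=\{Y:Y_{ij}=0\text{ if }\dist(i,j)>b\},\\
\cS_0&=\{Y\in\cS:Y\one=0\}.
\end{align*}
The condition $Y\one=0$ couples the columns, so the usual separation by disturbance site is not available. We use a singular value decomposition on the space of matrices instead.

\begin{lem}\label{lem:sub}
Let $\Pi$ be the orthogonal projection onto $\cV$.
\begin{enumerate}[label=(\alph*)]
\item Let $C_\lambda$ be the component of $C$ in the $\lambda$-eigenspace of the positive semidefinite operator $T:Z\mapsto C\,\Pi(C^TZ)$. Then
\[
J[\cV]=\textstyle\sum_\lambda\psi(\lambda)\|C_\lambda\|^2,
\]
and this value is attained when it is finite.
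\item If $Y\in\cV$, $CY=C$ and $\|Y\|^2\le t$, then
\[
J[\cV]\le t\,\varphi(\|C\|^2/t).
\]
\item If $\|Z\|\le1$, $\sigma>0$ and $|\langle Z,CY\rangle|\le\sigma\|Y\|$ for all $Y\in\cV$, then
\[
J[\cV]\ge\langle Z,C\rangle^2\,\psi(\sigma^2).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:sub}.\end{IEEEproof}

\section{Performance Gap on a General Graph}\label{sec:gap}

In this section we evaluate both design problems. We begin with the realization constraint, which costs nothing in the infimum.

\begin{prop}\label{prop:net}
The optimal cost over all controllers is $\tr\varphi(C^TC)$, and $J^{\ab}_{\net}$ equals this value. If $C$ is relative, so does $J^{\rel}_{\net}$.
\end{prop}

The proof, in Appendix~\ref{app:net}, relays the centralized gain through fast filters. It is a multi-hop version of the filter in~\cite[Prop.~VI.1]{JB}. The use of high gain to imitate a centralized controller is a familiar idea; see e.g.~\cite{KLS}.

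Let $\Pi_0$ be the orthogonal projection onto $\cS_0$. In each row $i$, it erases the entries outside $\cN_i$ and subtracts from the remaining entries their mean. Define the \emph{local kernels}
\[
\cK_j=\{v\in\R^N:\ Cv=0,\ v_i=0\text{ for }i\notin\cN_j\}.
\]

\begin{thm}\label{thm:main}
Consider the plant \eqref{eq:plant} on a connected graph, with $C$ relative. Let $C_\lambda$ be the component of $C$ in the $\lambda$-eigenspace of $Z\mapsto C\,\Pi_0(C^TZ)$. Then
\begin{equation}\label{eq:main}
\Gamma^{\rel}(C)=\frac{\sum_\lambda\psi(\lambda)\|C_\lambda\|^2}{\tr\varphi(C^TC)} .
\end{equation}
If $g$ is stable, the gap is finite. If $g$ is unstable, the gap is finite if and only if
\begin{equation}\label{eq:cond}
\one\in\cK_1+\dots+\cK_N .
\end{equation}
\end{thm}

\begin{IEEEproof}
Formula \eqref{eq:main} follows from \eqref{eq:JS}, Lemma~\ref{lem:sub}(a) and Proposition~\ref{prop:net}. Its denominator is finite and positive. In the numerator only $\psi(0)$ can be infinite, and it is infinite exactly when $g$ is unstable. In that case the gap is finite if and only if $C_0=0$.

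The operator in the theorem is the composition of $\cS_0\ni Y\mapsto CY$ with its adjoint, so its range is $\{CY:Y\in\cS_0\}$. Thus $C_0=0$ if and only if $CY=C$ for some $Y\in\cS_0$. With $M=I-Y$, this reads
\[
M\in\cS,\qquad CM=0,\qquad M\one=\one .
\]
These conditions say that column $j$ of $M$ lies in $\cK_j$ and that the columns sum to $\one$.
\end{IEEEproof}

Condition \eqref{eq:cond} has a physical meaning. A relative controller cannot react to a disturbance that is the same at all sites, so such a disturbance produces a lasting common drift. By linearity, this drift is the sum of the lasting responses to the $N$ individual disturbances. Each of those must be confined to a neighborhood and invisible to $C$.

\subsection{Effects of Graph Structure}

Recall that the \emph{radius} of $\cA$ is $\min_j\max_i\dist(i,j)$.

\begin{cor}\label{cor:graphs}
Let $g$ be unstable and $C$ relative.
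\begin{enumerate}[label=(\alph*)]
\item If $\cA$ is a ring and $C$ is circulant, the gap is infinite if and only if $\rank C\ge2b+1$.
\item Suppose that $\ker C$ is spanned by the indicator vectors of the classes of a partition of the nodes. Then the gap is finite if and only if each class is contained in some $\cN_j$.
\item If $b$ is less than the radius of $\cA$, then $\Gamma^{\rel}(C^{\rm ave})=\infty$. Otherwise $\Gamma^{\rel}(C^{\rm ave})\le h(2)\le2$. For single integrators, no constant smaller than $h(2)=\sqrt2$ works for all graphs.
\end{enumerate}
\end{cor}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

Part (a) contains~\cite[Thm.~VI.2]{JB}, lowers its threshold by one and supplies the converse. Part (b) covers every metric whose rows are pairwise differences. For example, the single difference $x_i-x_k$ has an infinite gap exactly when $\dist(i,k)>2b$, so rank alone does not decide the matter for general $C$. Part (c) removes the assumption of spatial invariance from~\cite[Prop.~VI.3]{JB}.\footnote{A torus of side $n$ has radius $\lfloor n/2\rfloor$. For odd $n$ and $b=(n-1)/2$ the locality constraint is void, so the range $b<n/2$ in that proposition should be read as $b<\lfloor n/2\rfloor$.}

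\subsection{Coupled Plants \& Approximate Locality}

When exact localization is infeasible, one may use the relaxation of~\cite{MWA}. There a TF-structured pair $(\hat\Phi_x,\hat\Phi_u)$ satisfies the achievability equation up to a stable residual $\Delta$ with $\|\Delta\|_{\h_\infty}<1$. The true response is $\Phi_x=\hat\Phi_x(I+\Delta)^{-1}$. The next result shows that the obstruction in \eqref{eq:cond} survives this relaxation. It also applies to coupled and non-identical subsystems, provided that every state is disturbed.

\begin{prop}\label{prop:robust}
Consider any plant $\dot x=\bar Ax+\bar Bu+w$ whose states are distributed among the nodes. Suppose that $\bar Av=\mu v$ with $\operatorname{Re}\mu\ge0$, and that $Kv=0$. Suppose also that $\Phi_xW$ is TF-structured for a square rational $W$ that is analytic and invertible at $\mu$. If $\bar C\Phi_x$ is stable for a constant matrix $\bar C$, then $v=\sum_jv_j$ for complex vectors $v_j\in\ker\bar C$ supported on $\cN_j$.
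\end{prop}

\begin{IEEEproof}
Let $\Xi$ be a matrix whose kernel is the space of all such sums. The matrix $\bar C\Phi_xW$ is analytic at $\mu$. Hence every column of every negative-power Laurent coefficient of $\Phi_xW$ at $\mu$ lies in $\ker\bar C$. Each of these columns is also supported on some $\cN_j$. Therefore $\Xi\Phi_xW$ is analytic at $\mu$, and so is $\Xi\Phi_x$. Since $\Phi_xv=v/(s-\mu)$, it follows that $\Xi v=0$.
\end{IEEEproof}

For single integrators, take $v=\one$, $\mu=0$ and $W=I+\Delta$. If \eqref{eq:cond} fails, the relaxation produces no relative controller of finite cost.

\section{Size of the Finite Gap on Rings \& Tori}\label{sec:torus}

We now return to the spatially-invariant setting of~\cite{JB} and study the gap below the threshold of Corollary~\ref{cor:graphs}(a). As in~\cite{JB}, let $\cA$ be the torus $\Z_n^d$, in which two nodes are adjacent if they differ by at most one in every coordinate. The ring is the case $d=1$. Assume $n\ge2b+1$ and put
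\[
N=n^d,\qquad L=2b+1,\qquad \kappa=n/L\ge1 .
\]
Each $\cN_j$ is a cube of side $L$. A square matrix is \emph{spatially invariant} if its $(i,j)$ entry depends only on $i-j$. Let $G_r$ be the supremum of $\Gamma^{\rel}(C)$ over all spatially-invariant relative $C$ with $1\le\rank C\le r$. The controllers are not required to be spatially invariant.

\begin{thm}\label{thm:torus}
Consider the plant \eqref{eq:plant} on $\Z_n^d$ with $n\ge2b+1$, and let $r\ge2$ be even.
\begin{enumerate}[label=(\alph*)]
\item If $r\le2b$, then
\begin{equation}\label{eq:torus}
r^{-2}\,h\big((\kappa/2)^{2r+d}\big)\le G_r\le h\big((12\kappa)^{2r+d}\big).
\end{equation}
In particular, for single integrators,
\[
r^{-2}(\kappa/2)^{r+d/2}\le G_r\le(12\kappa)^{r+d/2}.
\]
\item If $r>2b$, $n>2b+1$ and $g$ is unstable, then $\Gamma^{\rel}(C)=\infty$ for some $C$ in this class.
\end{enumerate}
\end{thm}

For fixed $r$ and $d$, Lemma~\ref{lem:phi} turns \eqref{eq:torus} into the following orders of growth, uniformly in $b\ge r/2$ and $n\ge2b+1$.
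\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Subsystem & Order of $G_r$\\ \hline
single integrator & $(n/b)^{r+d/2}$\\
$p$th order integrator & $(n/b)^{(2r+d)(1-1/(2p))}$\\
$g$ has a pole with $\operatorname{Re}s>0$ & $(n/b)^{2r+d}$
\end{tabular}
\end{center}

The proof relates the gap to the difficulty of telling nearby spatial frequencies apart within a window of side $L$. This is the subject of super-resolution theory~\cite{Donoho,LL,BDGY,KN}, from which we borrow two devices. The lower bound uses a finite difference of neighboring frequencies. The upper bound uses the following interpolation lemma, whose construction is adapted from Li and Liao~\cite{LL}.

\begin{lem}\label{lem:interp}
Let $\Omega$ be a set of $\nu$ distinct $n$th roots of unity, with $0\le\nu\le2b$ and $1\notin\Omega$. There is a polynomial $p$ of degree at most $2b$ that vanishes on $\Omega$, has $p(1)=1$, and whose coefficient vector satisfies
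\[
\|p\|^2\le(2/L)(8\kappa)^{2\nu}.
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:interp}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:torus}]
A spatially-invariant matrix $Y$ with $Y_{ij}=y_{j-i}$ is diagonal in the Fourier basis. Its eigenvalues are $\hat y(\theta)=\sum_my_me^{\ii\theta\cdot m}$ for $\theta\in(2\pi/n)\Z_n^d$, and $\|Y\|^2=N\sum_m|y_m|^2$.

\emph{1. Upper bound.} Let $\Lambda$ be the set of frequencies at which $C$ has a nonzero eigenvalue. Then $|\Lambda|\le r$ and $0\notin\Lambda$.

Fix $\theta\in\Lambda$. Assign each of the at most $r$ other points $\eta\in\Lambda\cup\{0\}$ to a coordinate $k$ in which it differs from $\theta$. Let $\Omega_k$ be the set of numbers $e^{\ii(\eta_k-\theta_k)}$ for the points assigned to $k$, and let $p_k$ be the polynomial of Lemma~\ref{lem:interp} for $\Omega_k$. Define
\[
\ell_\theta(\xi)=\prod_{k=1}^de^{-\ii b(\xi_k-\theta_k)}\,p_k\big(e^{\ii(\xi_k-\theta_k)}\big).
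\]
This function equals $1$ at $\theta$ and vanishes on the rest of $\Lambda\cup\{0\}$. Its coefficients are supported on $[-b,b]^d$. Since $\sum_k|\Omega_k|\le r$, their squared norm is $\prod_k\|p_k\|^2\le(2/L)^d(8\kappa)^{2r}$.

Let $Y$ be the spatially-invariant matrix with $\hat y=\sum_{\theta\in\Lambda}\ell_\theta$. Then $CY=C$ and $Y\one=0$. Replacing $Y$ by its real part preserves these identities and does not increase its norm, so we may assume $Y\in\cS_0$. Using the triangle inequality and $r\le(3/2)^r$,
\[
\|Y\|^2\le r^2(2\kappa)^d(8\kappa)^{2r}\le(12\kappa)^{2r+d}=:t .
\]
Lemma~\ref{lem:sub}(b) gives $J^{\rel}_{\cl}\le t\varphi(\|C\|^2/t)$. Subadditivity gives $\tr\varphi(C^TC)\ge\varphi(\|C\|^2)$. Hence $\Gamma^{\rel}(C)\le h(t)$.

\emph{2. Lower bound.} Write $r=2\rho$. Let $P_k$ be the rank-one orthogonal projection with entries $N^{-1}e^{2\pi\ii k(i_1-j_1)/n}$, where $i_1,j_1$ are the first coordinates of $i,j$. Since $r<n$, the $P_k$ with $|k|\le\rho$ are mutually orthogonal. The numbers $\beta_k=(-1)^k\binom{r}{\rho+k}$ satisfy
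\begin{equation}\label{eq:diff}
\sum_{|k|\le\rho}\beta_ke^{\ii kx}=\big(2\sin(x/2)\big)^r .
\end{equation}
For $\lambda>0$, define the real symmetric matrices
\[
C=\sqrt\lambda\sum_{0<|k|\le\rho}P_k,\qquad
Z=\frac1{\sqrt r\,\beta_0}\sum_{0<|k|\le\rho}\beta_kP_k .
\]
Then $C$ is relative and has rank $r$. We have $\|Z\|\le1$ because $|\beta_k|\le\beta_0$. Setting $x=0$ in \eqref{eq:diff} gives $\langle Z,C\rangle^2=\lambda/r$.

Let $Y\in\cS_0$. The relative feedback constraint gives $\langle P_0,Y\rangle=0$, so we may restore the missing term $k=0$:
\[
\langle Z,CY\rangle=\frac{\sqrt\lambda}{\sqrt r\,\beta_0}\langle X,Y\rangle,\qquad
X=\sum_{|k|\le\rho}\beta_kP_k .
\]
Only the $NL^d$ entries with $\dist(i,j)\le b$ contribute. By \eqref{eq:diff}, these satisfy
\[
|X_{ij}|\le N^{-1}(2\pi b/n)^r\le N^{-1}(\pi/\kappa)^r .
\]
The central binomial coefficient obeys $\beta_0\ge4^\rho/(2\sqrt\rho)$, that is, $r\beta_0^2\ge4^r/2$. By the Cauchy--Schwarz inequality,
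\[
\langle Z,CY\rangle^2\le2\lambda\kappa^{-d}\Big(\frac{\pi}{2\kappa}\Big)^{2r}\|Y\|^2
\le\frac{\lambda}{\tau}\|Y\|^2,
\]
where $\tau=(\kappa/2)^{2r+d}$. Lemma~\ref{lem:sub}(c) now gives $J^{\rel}_{\cl}\ge(\lambda/r)\psi(\lambda/\tau)$, while $J^{\rel}_{\net}=r\lambda\psi(\lambda)$. Dividing and taking the supremum over $\lambda$ gives $G_r\ge r^{-2}h(\tau)$.

\emph{3. Infinite gap.} Let $C$ be the sum of the distinct $P_k$ with $0<|k|\le b+1$. Since $n\ge2b+2$, this matrix is relative and has rank $2b+1$ or $2b+2$, which is at most $r$. Take $v\in\cK_j$ and sum its entries over all coordinates except the first. The result is supported on $2b+1$ consecutive sites, so it is the coefficient vector of a polynomial of degree at most $2b$. Because $Cv=0$, this polynomial has at least $2b+1$ roots and is therefore zero. Thus $\one^Tv=0$ for all $v$ in every $\cK_j$, and \eqref{eq:cond} fails.
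\end{IEEEproof}

For single integrators the gap is unchanged when $C$ is scaled. Step~2 with $r=2$ and $d=1$, together with Step~1, therefore gives the order $(N/b)^{5/2}$ stated in Section~\ref{sec:setup}.

\section{Performance Gap without Relative Feedback}\label{sec:abs}

With absolute measurements, $Y=I$ is allowed in Lemma~\ref{lem:sub}(b), so the gap is always finite. In this section we bound its worst case over all performance matrices. Worst-case cost ratios have been used before to study design with limited model information~\cite{LD}.

Let $\alpha$ be the largest number of nodes whose pairwise distances all exceed $b$. Call a set of nodes a \emph{clique} if its pairwise distances are at most $b$. Let $\chi$ be the minimum of $\sum_Sc_S$ over weights $c_S\ge0$ on cliques such that $\sum_{S\ni j}c_S=1$ for every node $j$. These are the independence number and the fractional clique cover number of the $b$-hop graph, and $\alpha\le\chi$.

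\begin{thm}\label{thm:abs}
For the plant \eqref{eq:plant} on a connected graph,
\begin{equation}\label{eq:abs}
h(\alpha)\le\sup_C\Gamma^{\ab}(C)\le h(\chi).
\end{equation}
If $\cA$ is a tree, then $\alpha=\chi$ and both bounds are equalities. On the torus of Section~\ref{sec:torus},
\[
\lfloor n/(b+1)\rfloor^d\le\alpha\le\chi\le\big(n/(b+1)\big)^d,
\]
so both bounds are equalities when $b+1$ divides $n$.
\end{thm}

In the last case the worst gap for single integrators is exactly $(n/(b+1))^{d/2}$. This is the order obtained by formally putting $r=0$ in Theorem~\ref{thm:torus}. The further factor $(n/b)^r$ in that theorem is thus due to relative feedback.

\begin{IEEEproof}
For a set $S$ of nodes, let $C_S$ consist of the corresponding columns of $C$, and put $Q_S=C_S^TC_S$. Choose sets $S_j\ni j$, and let $\cV$ consist of the matrices whose $j$th column is supported on $S_j$. The operator $T$ of Lemma~\ref{lem:sub}(a) acts on column $j$ as $C_{S_j}C_{S_j}^T$. Column $j$ of $C$ is a column of $C_{S_j}$, so a singular value decomposition of $C_{S_j}$ gives
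\begin{equation}\label{eq:columns}
J[\cV]=\textstyle\sum_j[\varphi(Q_{S_j})]_{jj}.
\end{equation}
This is the column separation of~\cite{LLQR,YWA} in the present setting. The choice $S_j=\cN_j$ gives $J^{\ab}_{\cl}$.

For the lower bound, choose $\alpha$ nodes at pairwise distances greater than $b$. Let $C$ be the row vector equal to $\sqrt{\lambda/\alpha}$ on these nodes and zero elsewhere. Each chosen node contributes $\varphi(\lambda/\alpha)$ to \eqref{eq:columns}, whereas $J^{\ab}_{\net}=\varphi(\lambda)$. Taking the supremum over $\lambda$ gives $h(\alpha)$.

For the upper bound, note that shrinking one set $S_j$ cannot decrease $J[\cV]$ and changes only the $j$th term of \eqref{eq:columns}. A clique $S\ni j$ is contained in $\cN_j$, so $[\varphi(Q_{\cN_j})]_{jj}\le[\varphi(Q_S)]_{jj}$. Averaging with optimal weights $c_S$ and summing over $j$ gives
\[
J^{\ab}_{\cl}\le\sum_Sc_S\tr\varphi(Q_S)=\sum_Sc_S\tr\varphi(C_SC_S^T).
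\]
We have $\sum_Sc_SC_SC_S^T=CC^T$. Let $v_k$ be an orthonormal eigenbasis of this matrix, with eigenvalues $q_k$. Two applications of Jensen's inequality give
\begin{align*}
\sum_Sc_S\,v_k^T\varphi(C_SC_S^T)v_k
&\le\sum_Sc_S\,\varphi(v_k^TC_SC_S^Tv_k)\\
&\le\chi\,\varphi(q_k/\chi)\le h(\chi)\varphi(q_k).
\end{align*}
Summing over $k$ proves \eqref{eq:abs}. The claims for trees and tori are verified in Appendix~\ref{app:graphs}.
\end{IEEEproof}

\begin{rem}
For single integrators, the lower bound does not rely on hidden marginal modes. Both \eqref{eq:columns} and $\tr\varphi(C^TC)$ are then continuous in $C^TC$. The supremum in \eqref{eq:abs} is therefore unchanged if $C$ must have full column rank. For such $C$, a finite cost forces $\Phi_x$ and $\Phi_u$ to be stable.
\end{rem}

\section{Discussion}\label{sec:discussion}

We comment on three limits of these results.

\subsection*{The Role of Bandwidth}
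The design problems of~\cite{JB} place no bound on controller gains, and Proposition~\ref{prop:net} uses this freedom. With bounded gains or communication delays, the optimal cost over network realizations may be larger. We have not determined the gap under such constraints.

\subsection*{The Choice of Performance Metric}
Our worst cases do not conflict with the exponential bounds of~\cite{Shin,ZM}. The matrices used in our lower bounds have low rank and couple distant sites, so they lie outside the hypotheses of those papers. They describe objectives in which many subsystems jointly regulate a few aggregate quantities. For any particular relative metric, \eqref{eq:main} gives the loss exactly.

\subsection*{Sharper Worst-Case Bounds}
Theorem~\ref{thm:torus} determines the power of $n/b$, but the constants $1/2$ and $12$ have not been optimized. The supremum in Theorem~\ref{thm:abs} also remains undetermined when $\alpha<\chi$, and it can exceed $h(\alpha)$. For example, take five single integrators on a ring with $b=1$, so that $\alpha=2$ and $\chi=5/2$. If column $j$ of $C$ is $(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)^T$, then \eqref{eq:columns} gives
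\[
\Gamma^{\ab}(C)^2=\frac{5}{2+4\cos^2(2\pi/5)}\approx2.10 .
\]

\section{Conclusion}

For $\h_2$ state feedback of identical decoupled subsystems, we computed the gap between localized closed-loop design and design over network realizations with unrestricted gains. Under relative feedback, and with $g$ unstable, the gap is infinite exactly when the common drift cannot be split into local pieces that the performance matrix does not see. For integrators on tori with spatially-invariant metrics of rank at most $2b$, the worst gap grows as a power of $n/b$ that increases with the rank. A smaller but still unbounded loss remains with absolute measurements. For coupled or non-identical subsystems we obtained only a necessary condition for finite cost, and the size of the gap there is open.

\begin{thebibliography}{99}

\bibitem{BV} B.~Bamieh and P.~G. Voulgaris, ``A convex characterization of distributed control problems in spatially invariant systems with communication constraints,'' \emph{Syst. Control Lett.}, vol.~54, pp.~575--583, 2005.

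\bibitem{RL} M.~Rotkowitz and S.~Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~2, pp.~274--286, 2006.

\bibitem{VE} A.~S.~M. Vamsi and N.~Elia, ``Optimal distributed controllers realizable over arbitrary networks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~1, pp.~129--144, 2016.

\bibitem{Rantzer} A.~Rantzer, ``Realizability and internal model control on networks,'' arXiv:1812.07748, 2018.

\bibitem{NVE} M.~Naghnaeian, P.~G. Voulgaris, and N.~Elia, ``A Youla operator state-space framework for stably realizable distributed control,'' arXiv:1910.01045, 2019.

\bibitem{SLS} Y.-S. Wang, N.~Matni, and J.~C. Doyle, ``A system-level approach to controller synthesis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~10, 2019.

\bibitem{LLQR} Y.-S. Wang, N.~Matni, and J.~C. Doyle, ``Localized LQR optimal control,'' in \emph{Proc. IEEE CDC}, 2014; arXiv:1409.6404.

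\bibitem{YWA} J.~Yu, Y.-S. Wang, and J.~Anderson, ``Localized and distributed $\h_2$ state feedback control,'' in \emph{Proc. ACC}, 2021; arXiv:2010.02440.

\bibitem{JB2} E.~Jensen and B.~Bamieh, ``An explicit parametrization of closed loops for spatially distributed controllers with sparsity constraints,'' arXiv:2012.04792, 2020.

\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.

\bibitem{ZM} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, 2012.

\bibitem{JB} E.~Jensen and B.~Bamieh, ``On structured-closed-loop versus structured-controller design: the case of relative measurement feedback,'' arXiv:2008.11291, 2020.

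\bibitem{MBJ} W.~Marshall, B.~Bamieh, and E.~Jensen, ``A convex parameterization of controllers constrained to use only relative measurements,'' preprint, 2024.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\bibitem{KLS} T.~Kim, D.~Lee, and H.~Shim, ``Decentralized design and plug-and-play distributed control for linear multichannel systems,'' \emph{IEEE Trans. Autom. Control}, 2024.

\bibitem{MWA} N.~Matni, Y.-S. Wang, and J.~Anderson, ``Scalable system level synthesis for virtually localizable systems,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{Donoho} D.~L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, no.~5, 1992.

\bibitem{LL} W.~Li and W.~Liao, ``Stable super-resolution limit and smallest singular value of restricted Fourier matrices,'' arXiv:1709.03146, 2017.

\bibitem{BDGY} D.~Batenkov, L.~Demanet, G.~Goldman, and Y.~Yomdin, ``Conditioning of partial nonuniform Fourier matrices with clustered nodes,'' arXiv:1809.00658, 2018.

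\bibitem{KN} S.~Kunis and D.~Nagel, ``On the smallest singular value of multivariate Vandermonde matrices with clustered nodes,'' arXiv:1907.07119, 2019.

\bibitem{LD} C.~Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~9, 2010.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

(a) By \eqref{eq:phi}, $\varphi$ is an infimum of nonnegative nondecreasing affine functions on $(0,\infty)$. It is therefore nondecreasing and concave, and setting $\varphi(0)=0$ preserves both properties. Concavity and $\varphi(0)=0$ imply that $\psi$ is nonincreasing on $(0,\infty)$ and that $\varphi$ is subadditive. If $\varphi(\lambda)=0$ for some $\lambda>0$, then $U_\lambda B_1=0$ and hence $g=0$, which is excluded. The claims about $h$ follow from \eqref{eq:h} and the monotonicity of $\varphi$ and $\psi$.

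(b) Here $\varphi(\lambda)$ is the minimum of $\int_0^\infty(\lambda y^2+\gamma^2u^2)\,dt$ subject to $y^{(p)}=u$, with $y^{(p-1)}(0)=1$ and all lower derivatives initially zero. Put $\omega=\lambda^{1/(2p)}$. The substitution
\[
y(t)=\omega^{1-p}\tilde y(\omega t),\qquad u(t)=\omega\tilde u(\omega t)
\]
preserves these constraints and turns the cost into $\omega\int_0^\infty(\tilde y^2+\gamma^2\tilde u^2)\,dt$. Thus $\varphi(\lambda)=\lambda^{1/(2p)}\varphi(1)$, which gives the formula for $h$.

(c) Let $\mu$ be a pole of $g$ with $\operatorname{Re}\mu>0$, and suppose that $\varphi(\lambda)\to0$ as $\lambda\downarrow0$. Then $U_\lambda B_1\to0$ in $\h_2$, and hence uniformly on compact subsets of the open right half plane. On a small circle about $\mu$, the stable functions $g+HRB_2U_\lambda B_1$ therefore converge uniformly to $g$. It follows that $\oint(s-\mu)^kg(s)\,ds=0$ for all $k\ge0$, which contradicts the choice of $\mu$. So $\varphi(0^+)>0$, and $t\varphi(\lambda/t)/\varphi(\lambda)\to t$ as $\lambda\downarrow0$. Together with (a), this gives $h(t)=t$ for $t\ge1$. \hfill$\blacksquare$

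\subsection{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

Let $\{Y_k\}$ be an orthonormal basis of $\cV$ and write $\Phi_u=\sum_kY_k\otimes U_k$. By \eqref{eq:affine}, the cost is
\begin{equation}\label{eq:cost}
\Big\|C\otimes g+\sum_kCY_k\otimes HRB_2U_kB_1\Big\|_{\h_2}^2+\sum_kJ_u(U_k).
\end{equation}
Each squared norm is the time integral of the squared Frobenius norm of an impulse response. The orthogonality arguments below apply at each time, so they remain valid when some terms are infinite.

(a) Choose the basis from a singular value decomposition of the map $\cV\ni Y\mapsto CY$. Then $CY_k=\sigma_kZ_k$, where the $Z_k$ with $\sigma_k>0$ are orthonormal, satisfy $TZ_k=\sigma_k^2Z_k$, and span the range of $T$. Write $C=C_0+\sum_{\sigma_k>0}c_kZ_k$. It is optimal to take $U_k=0$ when $\sigma_k=0$. With this choice, \eqref{eq:cost} equals $\psi(0)\|C_0\|^2$ plus
\[
\sum_{\sigma_k>0}\Big(\|c_kg+\sigma_kHRB_2U_kB_1\|_{\h_2}^2+J_u(U_k)\Big).
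\]
The summands can be minimized independently. If $c_k=0$, the minimum is zero. Otherwise substitute $U_k=(c_k/\sigma_k)U$, which turns the summand into
\[
(c_k^2/\sigma_k^2)\big(\sigma_k^2J_x(U)+J_u(U)\big).
\]
By \eqref{eq:phi}, its minimum is attained and equals $c_k^2\psi(\sigma_k^2)$.

(b) The cost of $\Phi_u=Y\otimes U$ is $\|C\|^2J_x(U)+\|Y\|^2J_u(U)$. Replace $\|Y\|^2$ by $t$ and minimize over $U$.

(c) We may assume $c:=\langle Z,C\rangle\ne0$. The numbers $a_k=\langle Z,CY_k\rangle$ satisfy $\sum_ka_k^2\le\sigma^2$. Put $U=c^{-1}\sum_ka_kU_k$. In the first term of \eqref{eq:cost}, take the inner product of each left Kronecker factor with $Z$. This does not increase the norm, and it produces $cHR(I+B_2U)B_1$. For the second term, the Cauchy--Schwarz inequality gives $c^2J_u(U)\le\sigma^2\sum_kJ_u(U_k)$. The cost is therefore at least
\[
c^2J_x(U)+c^2\sigma^{-2}J_u(U)\ge c^2\psi(\sigma^2).
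\]
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:net}}\label{app:net}

For $\cV=\R^{N\times N}$ we have $TZ=CC^TZ$. Lemma~\ref{lem:sub}(a) then shows that the unconstrained optimum is $\tr\varphi(C^TC)$. It remains to approach this value with network realizations.

Let $v_k$ be an orthonormal eigenbasis of $C^TC$, with eigenvalues $q_k$, and let $D$ be the diameter of $\cA$. For $a>0$, set $K=fK_\star$, where
\[
f(s)=\Big(\frac a{s+a}\Big)^{D+1},\qquad
K_\star=\sum_{q_k>0}v_kv_k^T\otimes F_{q_k}.
\]

\emph{1. Realization.} Each $u_i$ is a sum of terms $fGy$, where $G$ is a constant matrix and $y=x_j$. If $C$ is relative, then $K_\star E=0$, and so
\[
u_i=f\textstyle\sum_j(K_\star)_{ij}(x_j-x_i).
\]
In that case, write each $x_j-x_i$ as a sum of differences along a path. Every term then has $y=x_j-x_{j'}$ for adjacent nodes $j,j'$.

For each term choose nodes $j=j_0,j_1,\dots,j_D=i$, with consecutive nodes equal or adjacent. Place a new state $\xi_l$ at node $j_l$, with
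\[
\dot\xi_0=-a\xi_0+aGy,\qquad \dot\xi_l=-a\xi_l+a\xi_{l-1}\quad(1\le l\le D).
\]
The term equals $\xi_D$, which is stored at node $i$. Together these chains form a network realization with $D_K=0$. It is admissible because all eigenvalues of $A_K$ equal $-a$. When $C$ is relative, every input $y$ is a difference, so the realization is relative.

\emph{2. Cost.} The orthogonal change of variables given by the $v_k$ decouples the closed loop into $N$ subsystems with state weights $q_kH^TH$. Those with $q_k=0$ have zero input and contribute nothing to the cost. For $q_k>0$, put $F=F_{q_k}$ and $\Theta=(sI-A-B_2F)^{-1}$. The state and input responses are $\Theta_aB_1$ and $fF\Theta_aB_1$, where
\[
\Theta_a=\big(I+(1-f)\Theta B_2F\big)^{-1}\Theta .
\]
Since $|1-f(\ii\omega)|\le(D+1)|\omega|/a$, and $s\Theta$ is stable and proper, $\|(1-f)\Theta\|_{\h_\infty}\to0$ as $a\to\infty$. By the small gain theorem, $\Theta_a$ is stable for large $a$ and converges to $\Theta$ in $\h_2$. On the imaginary axis $|f|\le1$ and $f\to1$ pointwise, so dominated convergence also gives $f\Theta_a\to\Theta$ in $\h_2$. The cost of this subsystem therefore tends to $\varphi(q_k)$, and $J(K)\to\tr\varphi(C^TC)$. \hfill$\blacksquare$

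\subsection{Proof of Corollary~\ref{cor:graphs}}\label{app:cor}

(a) Put $r=\rank C\le N-1$. If $N\le2b+1$, then $r\le2b$ and $\one\in\cK_1$, so the claim holds. Let $N>2b+1$. There is a set $\Lambda$ of $r$ distinct $N$th roots of unity, closed under conjugation and not containing $1$, such that
\[
\ker C=\Big\{v:\sum_iv_i\omega^i=0\text{ for all }\omega\in\Lambda\Big\}.
\]
Thus $\cK_j$ consists of the coefficient vectors, placed on the sites $j-b,\dots,j+b$, of the real polynomials of degree at most $2b$ that vanish on $\Lambda$.

If $r\ge2b+1$, every $\cK_j$ is zero and \eqref{eq:cond} fails. If $r\le2b$, use the real polynomial $\prod_{\omega\in\Lambda}(\zeta-\omega)/(1-\omega)$. Its coefficients sum to one, so the $N$ cyclic shifts of its coefficient vector sum to $\one$. Hence \eqref{eq:cond} holds.

(b) The space $\cK_j$ is spanned by the indicators of the classes contained in $\cN_j$. The indicators are linearly independent and sum to $\one$. So \eqref{eq:cond} holds exactly when each of them lies in some $\cK_j$.

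(c) Part (b), applied with a single class, gives the first claim. Suppose now that $\cN_j$ contains every node, and let $e_j$ be the $j$th coordinate vector. Then $Y=I-\one e_j^T$ lies in $\cS_0$, satisfies $C^{\rm ave}Y=C^{\rm ave}$, and has $\|Y\|^2=2(N-1)$. Lemma~\ref{lem:sub}(b) gives $J^{\rel}_{\cl}\le2(N-1)\varphi(1/2)$, while $J^{\rel}_{\net}=(N-1)\varphi(1)$. The ratio is at most $h(2)$.

For sharpness, take a star with $b=1$. Each leaf row of $\Pi_0C^{\rm ave}$ has squared norm $1/2$, and the hub row has squared norm $1-1/N$. Lemma~\ref{lem:sub}(c) therefore applies with $Z=C^{\rm ave}/\sqrt{N-1}$ and $\sigma^2=1/2+1/N$. For single integrators it gives $\Gamma^{\rel}(C^{\rm ave})\ge(1/2+1/N)^{-1/2}$, which tends to $\sqrt2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Write the elements of $\Omega$ as $\omega_k=e^{2\pi\ii j_k/n}$, with distinct integers $j_k$ ordered so that $1\le|j_1|\le\dots\le|j_\nu|\le n/2$. Each absolute value occurs at most twice, so $|j_k|\ge k/2$. Put $m=\lfloor L/(\nu+1)\rfloor$. Since $\nu+1\le L$, we have $m\ge1$ and $m\ge L/(2(\nu+1))$. Define
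\[
m_k=\min\Big\{m,\Big\lfloor\frac n{2|j_k|}\Big\rfloor\Big\}\ge1,\qquad
\delta_k=\frac{m_k|j_k|}n\in\Big(0,\frac12\Big],
\]
and
\[
p(\zeta)=\Big(\frac1m\sum_{l=0}^{m-1}\zeta^l\Big)
\prod_{k=1}^\nu\frac{\zeta^{m_k}-\omega_k^{m_k}}{1-\omega_k^{m_k}} .
\]
The denominators have modulus $2\sin(\pi\delta_k)\ge4\delta_k>0$. Clearly $p(1)=1$ and $p(\omega_k)=0$. The degree of $p$ is at most $(\nu+1)m-1\le2b$.

On the unit circle, the $k$th factor of the product has modulus at most $1/(2\delta_k)$. If $m_k=m$, then
\[
\frac1{2\delta_k}=\frac n{2m|j_k|}\le\frac{2(\nu+1)\kappa}k .
\]
Otherwise $m_k=\lfloor n/(2|j_k|)\rfloor\ge n/(4|j_k|)$. Then $1/(2\delta_k)\le2$, so the same bound holds. Since
\[
\frac{(\nu+1)^\nu}{\nu!}=\prod_{k=1}^\nu\Big(1+\frac1k\Big)^k\le e^\nu,
\]
the product has modulus at most $(2e\kappa)^\nu$ on the unit circle. By Parseval's identity,
\[
\|p\|^2\le\frac{(2e\kappa)^{2\nu}}m\le\frac{2(\nu+1)}L(2e\kappa)^{2\nu}\le\frac2L(8\kappa)^{2\nu},
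\]
where the last step uses $\nu+1\le2^\nu$ and $8e^2<64$. \hfill$\blacksquare$

\subsection{Completion of Proof of Theorem~\ref{thm:abs}}\label{app:graphs}

\emph{Trees.} We use a standard greedy argument. Root the tree, select a deepest unmarked node $v$, and mark all unmarked nodes within distance $b$ of it. Repeat until every node is marked. The selected nodes are at pairwise distances greater than $b$, so there are at most $\alpha$ rounds.

The nodes marked in one round form a clique. To see this, let $i,j$ be two of them. Of the deepest common ancestors of $(i,v)$ and of $(j,v)$, let $o$ be the one nearer the root, say that of $(i,v)$. Then $j$ is a descendant of $o$ and is no deeper than $v$. Hence
\[
\dist(i,j)\le\dist(i,o)+\dist(o,v)=\dist(i,v)\le b .
\]
The nodes are thus partitioned into at most $\alpha$ cliques, and $\chi\le\alpha$.

\emph{Tori.} Take the nodes whose coordinates all have the form $k(b+1)$ with $0\le k<\lfloor n/(b+1)\rfloor$. Their pairwise distances exceed $b$, which gives the bound on $\alpha$. The $n^d$ translates of a cube of side $b+1$ are cliques, and they cover each node $(b+1)^d$ times. Giving each the weight $(b+1)^{-d}$ yields the bound on $\chi$. \hfill$\blacksquare$

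\end{document}
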